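\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist{itemsep=2pt,leftmargin=1.6em,topsep=3pt}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Cost}{\operatorname{Cost}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\IN}{\mathrm{IN}}
\newcommand{\OUT}{\mathrm{OUT}}
\newcommand{\tO}{\widetilde O}
\newcommand{\proc}[1]{\textnormal{\textsc{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large\bfseries The Computational Price of Target Qualification:\\[2pt]
Tight Tradeoffs Between Time, Questions and Queries}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Deciding whether one model is among the best $K$ of $M$ looks simpler than finding all $K$. The PACE framework of Kuang and Xia solves both tasks with anytime-valid error control by keeping $\binom MK$ betting accounts, and its authors ask whether this list can be avoided. We show that Top-$K$ identification can avoid it at little statistical cost and that target qualification cannot. We also determine what each amount of computation buys. Let $T$ be the instance-optimal number of questions per unit of $\log(1/\alpha)$. With the full list, qualification takes a number of questions nearly linear in $T$. In polynomial time the best possible dependence is quadratic, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For fixed $K$, we give a procedure that divides the quadratic term by $M^\gamma$ in time $M^{\gamma K/2+O(1)}$, for $0<\gamma\le2$. The same saving in total model queries takes time $M^{(1+\gamma)K/2+O(1)}$, for $0<\gamma\le1$. Under the randomized Strong Exponential Time Hypothesis, both exponents are optimal among all valid procedures, including those that query selectively. Removing the quadratic term requires time $M^{K-O(1)}$. For binary scores, we give a polynomial-time procedure within a factor $O(\sqrt K)$ of optimal at high confidence. Under the Small-Set Expansion Hypothesis, no polynomial-time procedure comes within a constant factor of PACE itself.
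\end{abstract}

\section{Introduction}

A developer with a new checkpoint often wants to know whether it is among the best $K$ of $M$ models. Kuang and Xia~\cite{kx} call this task \emph{target qualification} and study it alongside \emph{Top-$K$ identification}, which asks for the whole set. Their framework, PACE, sends shared test questions to the models and stops once the answer is certified at error level $\alpha$. It allows any dependence among the scores on a question. For either task it keeps a betting account for each of $\binom MK$ candidate hypotheses. The authors leave open how to handle these candidates without listing them.

Fast valid procedures exist, since one can compare the target with each opponent separately. The question is whether a fast procedure must use more data. Dependence makes this question difficult. Suppose that the average score of three noisy opponents exceeds the target's score by exactly $\delta$ on every question. After about $1/\delta$ questions we know that one of the three is ahead of the target. Naming one can take $1/\delta^2$ questions. Many statements of the first kind may together imply that $K$ opponents are ahead, but drawing that conclusion is a search problem. Further data make the search smaller.

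We determine the rate at which data and computation can be exchanged. The benchmark is the quantity $T$ in~\eqref{eq:T}. Up to a universal constant, $T\log(1/\alpha)$ is the optimal expected number of questions as $\alpha\to0$. Our results are the following.
\begin{itemize}
\item We give a qualification procedure in which one account removes a whole group of candidates. For fixed $K$ and $\alpha$ and any width $s$, it uses $O(M+s^{K-1})$ accounts and $\tO(MT+T^2/s^2)$ questions. A selective procedure with $O(M)$ accounts uses $\tO(M^2T+T^2)$ model queries.
\item We prove matching lower bounds on running time along the whole tradeoff, for questions and for queries (Theorem~\ref{thm:tradeoff}). This is our main result. The curve for queries has a jump: any polynomial saving on the $T^2$ term requires time $M^{K/2-O(1)}$. Any guarantee subquadratic in $T$ requires as much time as listing all candidates, up to a fixed power of $M$. For Top-$K$ identification, in contrast, $K(M-K)$ accounts are optimal up to a logarithm.
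\item For binary scores, we give a procedure that is polynomial in both $M$ and $K$ and loses a factor $O(\sqrt K)$ at high confidence. Under the Small-Set Expansion Hypothesis, a constant factor is impossible, even relative to the number of questions that PACE uses.
\end{itemize}

\subsection{Related Work}

We use the observation model and candidate hypotheses of~\cite{kx}. Khosravi and Huo~\cite{kh} prove that exact certification for their rank confidence sequences is NP-hard. That result concerns the evaluation of one particular test, and leaves room for a different test that is fast and equally powerful. Our lower bounds cover every valid procedure. Saad et al.~\cite{saad} use jointly observed rewards, including convex combinations of arms, to identify the best arm. Tolochinsky et al.~\cite{ttr} use low-rank predictions to identify the best model. Certifying that at least $K$ opponents are ahead is a partial conjunction test~\cite{bh}, so our results also apply to such tests for dependent bounded data.

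Efficient pure exploration is studied by Chen et al.~\cite{chen}, and Kuroki et al.~\cite{khs} ask for sample lower bounds that are specific to polynomial-time algorithms. Tradeoffs between time and data are often proved from average-case assumptions~\cite{br} or within a family of relaxations~\cite{cj}. The closest result in spirit is that of Blanc et al.~\cite{bkst}, who obtain sharp tradeoffs from worst-case assumptions for concept classes constructed for that purpose. Our assumptions are also worst-case, and our task is an existing inference problem.

Several tools are borrowed. The dual formula for $T$ follows Honda and Takemura~\cite{ht}. Our accounts combine betting supermartingales~\cite{wsr} with the volume argument of Blum and Kalai~\cite{bk}, and the result for Top-$K$ identification is a standard application of these ideas. We also use bounded search trees~\cite{df} and Levin's work investment strategy~\cite{gold}. The reductions build on the encoding of covering problems by linear inequalities~\cite{ak}, the splitting of variables into blocks~\cite{pw}, and the entropy proof of Chang's inequality~\cite{imr}. Both binary results draw on ideas of Chan et al.~\cite{cpr} for sparse principal components.

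\section{Problem Formulation}

\subsection{Data and Queries}

The score vectors $X_t\in[0,1]^M$ are i.i.d.\ with unknown law $P$ and mean $\mu$. Using only the past and its own randomness, a procedure chooses a nonempty set $Q_t\subseteq[M]$ and observes $(X_{t,i})_{i\in Q_t}$. It answers after $\tau$ questions, having made $\Cost_\tau=\sum_{t\le\tau}|Q_t|$ queries. Fix $\alpha\in(0,1/2)$. A procedure is \emph{valid} if, under every $P$, it returns a wrong answer with probability at most $\alpha$.

\subsection{Evaluation Tasks}

Fix $1\le K<M$ and a target $J$, and let $\mathcal O=[M]\setminus\{J\}$ be its opponents. Put
\[
Y_t=(X_{t,i}-X_{t,J})_{i\in\mathcal O},\qquad\theta=\E Y_t.
\]
The true label $\ell^\star$ is OUT if at least $K$ coordinates of $\theta$ are positive, and IN otherwise. The gap $\delta_J$ is the absolute value of the $K$-th largest coordinate. Cost guarantees always refer to laws with $\delta_J>0$.

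Set $(\sigma_\IN,m_\IN)=(-1,K)$ and $(\sigma_\OUT,m_\OUT)=(1,M-K)$. A \emph{candidate against} the label $\ell$ is a set $B\subseteq\mathcal O$ of size $m_\ell$. It is \emph{true} if $\sigma_\ell\theta_i\le0$ for all $i\in B$. If $\ell$ is wrong, some candidate against it is true. These are the $\binom MK$ hypotheses that PACE tests.

Let $\Lambda_B$ contain the nonnegative vectors $\lambda$ supported on $B$ with $\|\lambda\|_1\le1$. Define $T=T(P)$ by
\begin{equation}\label{eq:T}
\frac1T=\min_{|B|=m_{\ell^\star}}\ \max_{\lambda\in\Lambda_B}\ \E\log(1+\sigma_{\ell^\star}\lambda^\top Y_1).
\end{equation}
Some candidate has $\sigma_{\ell^\star}\theta_i\le\delta_J$ for all its members, so $T\ge1/\delta_J\ge1$.

In Top-$K$ identification, a returned $K$-set is wrong if an excluded model has a larger mean than an included one. When the correct set $S^\star$ is unique, put
\[
\frac1{T_{\rm set}}=\min_{i\in S^\star,\,j\notin S^\star}\ \max_{0\le\lambda\le1}\ \E\log\{1+\lambda(X_{1,i}-X_{1,j})\}.
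\]

\subsection{Computation}

Running times refer to scores given with $\omega$ bits. A procedure is \emph{polynomial-time} if it processes its first $t$ questions in time polynomial in $M$, $t$, $\omega$ and $\log(1/\alpha)$, with $K$ part of the input. The notation $\tO$ hides powers of $\log(MT)$ and constants that depend on fixed parameters. The computational lower bounds use three standard assumptions.
\begin{itemize}
\item $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\item The randomized Strong Exponential Time Hypothesis (SETH)~\cite{ip}: there is no $u<1$ such that, for every $q$, satisfiability of $q$-CNF formulas on $N$ variables has a bounded-error algorithm with time $O(2^{uN})$.
\item The Small-Set Expansion Hypothesis (SSEH)~\cite{rs}: for each $\eta>0$ there is $\beta>0$ for which the following problem is NP-hard. Given a rational symmetric stochastic $n\times n$ matrix $W$, with $k=\beta n$ an integer, distinguish whether $\max_{|S|=k}\mathbf1_S^\top W\mathbf1_S$ is at least $(1-\eta)k$ or at most $\eta k$.
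\end{itemize}

\section{Full Observation}

The procedures in this section take $Q_t=[M]$ and check their stopping rules after every question.

\subsection{Top-\texorpdfstring{$K$}{K} Identification}

The procedure \proc{Set} returns the empirical Top-$K$ set $S$ once every pair $i\in S$, $j\notin S$ satisfies
\[
\max_{0\le\lambda\le1/2}\sum_{u\le t}\{\lambda(X_{u,i}-X_{u,j})-\lambda^2(X_{u,i}-X_{u,j})^2\}>\log(M^2t/\alpha)+3.
\]
Pairs suffice here because reversing any one of them changes the answer. Changing a target's label may require many simultaneous reversals.

\subsection{Target Qualification}

\subsubsection{Accounts}

Let $\widehat\theta_t=t^{-1}\sum_{u\le t}Y_u$ and $\widehat G_t=t^{-1}\sum_{u\le t}Y_uY_u^\top$. For any $A\subseteq\mathcal O$, define the \emph{account}
\[
L_t^\ell(A)=\max_{\lambda\in\frac12\Lambda_A}\{\sigma_\ell\lambda^\top\widehat\theta_t-\lambda^\top\widehat G_t\lambda\}.
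\]
It is nondecreasing in $A$. It is a convex quadratic program, so its value and a maximizer can be computed exactly in polynomial time~\cite{ktk}. We use the thresholds
\[
b_t=\frac{\log(2/\alpha)+M\log t+3}{t},\qquad
\epsilon_t=\sqrt{\frac{2\log(8Mt^2/\alpha)}{t}}.
\]
All thresholds may be rounded up to rationals by a factor of at most two.

Two simple procedures mark the ends of the tradeoff. \proc{List} returns $\ell$ when $L^\ell_t(B)>b_t$ for every candidate $B$ against $\ell$. \proc{Pairs} returns OUT when $K$ opponents have $\widehat\theta_{t,i}>\epsilon_t$, and IN when $M-K$ opponents have $\widehat\theta_{t,i}<-\epsilon_t$.

\subsubsection{Removing Groups of Candidates}

The procedure $\proc{Tree}(s)$ has an integer width $s\ge1$ and applies two rules.

\smallskip\noindent\textbf{IN rule.} Let $U=\{i:L_t^\IN(\{i\})\le b_t\}$. Return IN if $|U|<8K$ and every $K$-subset $A$ of $U$ has $L_t^\IN(A)>b_t$.

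\smallskip\noindent\textbf{OUT rule.} Build a tree of subsets of $\mathcal O$, with root $Z_0=\{i:\widehat\theta_{t,i}>\epsilon_t\}$.
\begin{enumerate}
\item A node $Z$ with $|Z|\ge K$ passes and has no children.
\item A node with $|Z|<K$ passes if $L_t^\OUT(\mathcal O\setminus Z)>b_t+K\epsilon_t/s$. Let $\lambda$ be a maximizer for this account. The children of $Z$ are the sets $Z\cup\{i\}$ with $\lambda_i>1/(2s)$.
\item Return OUT if every node passes.
\end{enumerate}

A node stands for the claim that the opponents in $Z$ are ahead of $J$. If it passes, a weighted average of the other opponents is also ahead. The coordinatewise estimates show that fewer than $K$ lightly weighted opponents cannot explain this advantage. Only the heavily weighted opponents need to be examined, and there are fewer than $s$ of them. As $t$ grows, $\epsilon_t$ falls and a narrower tree suffices.

\subsubsection{Binary Scores}

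For scores in $\{0,1\}$, the nonzero coordinates of $Y_t$ share a sign, so $\widehat G_t$ has nonnegative entries. The procedure \proc{Cover} uses this to assemble a plausible candidate from small pieces, and answers when the assembly fails.

Let $v_i$ be vectors with Gram matrix $\widehat G_t$. For each label $\ell$, put $a_i=\sigma_\ell\widehat\theta_{t,i}$ and $F=\{i:a_i\le4b_t\}$. For $i\notin F$, put $x_i=2\sqrt{b_t}\,v_i/a_i$. Start from $D=F$ and proceed as follows.
\begin{enumerate}
\item If $\ell=\OUT$, seek $g$ with $\|g\|\le1$ and $\sum_{i\notin F}(1-\langle g,x_i\rangle)_+\le K-1$. If there is none, return $\ell$. Otherwise add to $D$ all $i$ with $\langle g,x_i\rangle\ge1/2$.
\item While $r=m_\ell-|D|>0$, do the following. For each $i\notin D$, sort the opponents $j\notin D$ by decreasing $\langle x_i,x_j\rangle$. A \emph{batch} is a single opponent outside $D$, or a nonempty prefix of length at most $r$ of one of these lists. If some batch $R$ has $L_t^\ell(R)\le4b_t|R|/\sqrt r$, add it to $D$. Otherwise return $\ell$.
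\end{enumerate}
If the loop finishes for both labels, \proc{Cover} takes another question. Step~1 amounts to minimizing $\|g\|^2$ over the span of the $x_i$, which is a convex quadratic program with rational data.

\section{Selective Querying}

The weights of an account also indicate which opponents are worth querying. The procedure \proc{Probe} runs in epochs $j=1,2,\ldots$, each on fresh questions. Put $\alpha_j=\alpha/(8j^2)$ and $n_j=\lceil2\log(K2^{j+1}/\alpha_j)\rceil$.
\begin{enumerate}
\item Query all models on $t=\lceil2^j/M\rceil$ questions and apply the IN rule at level $\alpha_j$. Set $Z=\varnothing$.
\item Let $\lambda$ be a maximizer for $L_t^\OUT(\mathcal O\setminus Z)$, and end the epoch if $\lambda=0$. For each $m=0,\ldots,j$, draw $2^{j-m}$ opponents independently from $\lambda/\|\lambda\|_1$. Query each, together with $J$, on $2^mn_j$ new questions. A draw passes if its average advantage over $J$ exceeds $2^{-m/2}$.
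\item If no draw passes, end the epoch. Otherwise add one passing opponent to $Z$. Return OUT if $|Z|=K$, and otherwise go back to step~2.
\end{enumerate}

\section{Theoretical Guarantees}

We first state validity and cost bounds, which need no complexity assumption. We then show that the running times are essentially optimal. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Anytime Validity}

\begin{theorem}\label{thm:valid}
\proc{Set}, \proc{Pairs}, \proc{List}, $\proc{Tree}(s)$ and \proc{Probe} are valid. \proc{Cover} is valid over all laws on $\{0,1\}^M$.
\end{theorem}

\subsection{Stopping and Expected Queries}

\begin{theorem}\label{thm:cost}
Put $H=\log(1/\alpha)+M\log(MT)$. The following bounds hold with universal constants.
\begin{center}\upshape\small
\begin{tabular}{lll}\toprule
Procedure & Expected questions & Quadratic programs per question\\\midrule
\proc{Set} & $O(T_{\rm set}\log(MT_{\rm set}/\alpha))$ & $K(M-K)$\\
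\proc{Pairs} & $O(T^2\log(MT/\alpha))$ & none\\
\proc{List} & $O(TH)$ & $\binom MK$\\
$\proc{Tree}(s)$ & $O(KTH+(KT/s)^2\log(MT/\alpha))$ & at most $M+2^{8K}+Ks^{K-1}$\\
\proc{Cover} (binary scores) & $O(\sqrt K\,TH)$ & $O(K^2M)$\\\bottomrule
\end{tabular}
\end{center}
For fixed $K$ and $\alpha$, \proc{Probe} solves $O(M)$ programs per epoch and has $\E\Cost_\tau=\tO(M^2T+T^2)$.
\end{theorem}

\begin{proposition}\label{prop:lower}
Every valid qualification procedure has $\E\tau\ge T\operatorname{kl}(1-\alpha,\alpha)$, where $\operatorname{kl}$ is binary relative entropy. The same holds for identification with $T_{\rm set}$. If $P$ is binary, validity over binary laws suffices.
\end{proposition}

Thus \proc{Set} and \proc{List} are optimal up to a universal constant as $\alpha\to0$, at every law with a positive gap. Only \proc{Set} is polynomial-time.

\subsection{The Tradeoff Between Time and Data}

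Fix $\varepsilon\in(0,1]$ and a constant $c\ge c_0$, where $c_0\ge2$ is a sufficiently large absolute constant. For fixed $K$ and $\alpha$, a procedure has \emph{time exponent} $a\ge0$ if it processes its first $t$ questions in time $O(M^a(t\omega)^c)$. For $\gamma\in[0,\infty]$, consider the bound
\begin{equation}\label{eq:goal}
\tO\bigl(M^cT^{2-\varepsilon}+M^{-\gamma}T^2\bigr),
\end{equation}
required for all $M$ and all $P$ with $\delta_J>0$. The first term allows any polynomial overhead on a subquadratic cost. The second measures the saving on the quadratic cost, and is absent when $\gamma=\infty$.

Let $a_\tau(\gamma)$ be the infimum of the time exponents of valid qualification procedures whose $\E\tau$ obeys~\eqref{eq:goal}. Define $a_{\Cost}(\gamma)$ in the same way for $\E\Cost_\tau$. Both infima include randomized and selective procedures.

\begin{theorem}\label{thm:tradeoff}
Assume SETH. For every $K$ and every $\gamma\in(0,\infty]$,
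\[
a_\tau(\gamma)=K\min\Bigl\{\frac\gamma2,\,1\Bigr\}+O(1),\qquad
a_{\Cost}(\gamma)=K\min\Bigl\{\frac{1+\gamma}2,\,1\Bigr\}+O(1),
\]
whereas $a_\tau(0)$ and $a_{\Cost}(0)$ are $O(1)$. The $O(1)$ terms are bounded in terms of $\gamma$, $\varepsilon$ and $c$ alone. The upper bounds hold without SETH.
\end{theorem}

At $\gamma=\infty$, the theorem says that a subquadratic guarantee needs time $M^{K-O(1)}$. Hence no representation of the candidates improves on listing them by more than a fixed power of $M$. For queries, the jump at $\gamma=0$ says that time below $M^{K/2-O(1)}$ cannot improve the quadratic term of \proc{Probe} by a power of $M$.

When $K$ is part of the input, a weaker assumption shows that the guarantee of \proc{Pairs} is essentially the best available.

\begin{theorem}\label{thm:np}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\alpha$ and $\gamma>0$. No valid polynomial-time qualification procedure has $\E\tau$ bounded by~\eqref{eq:goal} uniformly in $K$. The same therefore holds for $\E\Cost_\tau$.
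\end{theorem}

\subsection{Binary Scores and Comparison with PACE}

The preceding lower bounds use graded scores. By Theorem~\ref{thm:cost}, binary scores limit the loss to $O(\sqrt K)$ at high confidence. Some unbounded loss remains. Let $\tau_{\rm M2}$ be the output time of method M2 of~\cite{kx}, which is PACE for qualification under full observation.

\begin{theorem}\label{thm:binary}
Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $R\ge1$. No polynomial-time procedure that is valid over binary laws satisfies $\E\tau\le R\,\E\tau_{\rm M2}$ for all $M,K,\alpha$ and all binary $P$ with $\delta_J>0$. The same is true of the guarantee $\E\tau\le R\,TH$.
\end{theorem}

\section{Discussion and Conclusion}

Kuang and Xia show that qualifying a target can need far fewer queries than identifying the set. We have shown that approaching the optimal cost is computationally much harder for qualification. Pairwise tests are nearly optimal for identification. For qualification, removing candidates in groups has a price in data, and $\proc{Tree}(s)$ and \proc{Probe} attain the optimal tradeoff under SETH.

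The results have limits. The lower bounds are worst-case statements, proved on constructed laws with polynomially small gaps. They do not say that a given leaderboard is hard. Our constants are not tuned, and we report no experiments. The term $M\log(MT)$ in $H$ confines the constant-factor and $\sqrt K$-factor guarantees to small $\alpha$, although Theorems~\ref{thm:tradeoff} and~\ref{thm:np} hold at any fixed $\alpha$. For binary scores, the exact growth of the loss in $K$ remains open.

\appendix
\section{Proofs}\label{app:proofs}

We omit the index $t$ when it is fixed. The letter $C$ denotes a universal constant.

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{lemma}\label{lem:conf}
Each of the following statements holds for all $t\ge1$ simultaneously, with probability at least $1-\alpha/2$:
\begin{gather}
\lambda^\top\widehat\theta_t-\lambda^\top\widehat G_t\lambda\le\lambda^\top\theta+b_t\quad\text{whenever }\|\lambda\|_1\le1/2,\label{eq:conf}\\
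\|\widehat\theta_t-\theta\|_\infty\le\epsilon_t.\label{eq:box}
\end{gather}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, \eqref{eq:box} fails with probability at most $\sum_t\alpha/(4t^2)<\alpha/2$.

Put $f_t(\lambda)=t\{\lambda^\top(\widehat\theta_t-\theta)-\lambda^\top\widehat G_t\lambda\}$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the process $e^{f_t(\lambda)}$ is a supermartingale starting at one. So is its uniform average over the ball $\|\lambda\|_1\le1/2$, whose dimension is $d=M-1$. By Ville's inequality, this average stays below $2/\alpha$ with probability at least $1-\alpha/2$.

On the ball, $f_t$ is concave with values in $[-5t/4,t]$. Hence $f_t\ge f_t(\lambda)-3$ on the image of the ball under $\nu\mapsto(1-1/t)\lambda+\nu/t$. This image has relative volume $t^{-d}$, so $f_t(\lambda)\le\log(2/\alpha)+d\log t+3$.
\end{proof}

For \proc{Set}, apply this argument to each pair, with $d=1$ and failure probability $\alpha/M^2$. Outside these failures, a pair with $\mu_i\le\mu_j$ never crosses its threshold.

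For the other full-observation procedures, we show that a wrong label is never returned under~\eqref{eq:conf} and~\eqref{eq:box}. This is immediate for \proc{Pairs}. If $\ell$ is wrong, a true candidate $B^\star$ against it has $L^\ell(B^\star)\le b$ by~\eqref{eq:conf}. This handles \proc{List}. It also handles the IN rule, because monotonicity gives $B^\star\subseteq U$.

\subsubsection{The OUT Rule}

Suppose that $Z^\star=\{i:\theta_i>0\}$ has fewer than $K$ members and that every node passes. By~\eqref{eq:box}, $Z_0\subseteq Z^\star$, and $\theta_i\le2\epsilon$ outside $Z_0$. At a node $Z\subseteq Z^\star$, inequality~\eqref{eq:conf} gives
\[
K\epsilon/s<\lambda^\top\theta\le2\epsilon\sum_{i\in Z^\star\setminus Z}\lambda_i.
\]
Thus some $i\in Z^\star\setminus Z$ has $\lambda_i>1/(2s)$, and $Z$ has a child contained in $Z^\star$. Repeating this gives an infinite strictly increasing chain of subsets of $Z^\star$, a contradiction.

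\subsubsection{Binary Scores}

If $\langle g,x_i\rangle\ge1$ for all $i\in R$, then $a_i\le2\sqrt b\langle g,v_i\rangle$ on $R$. Completing the square gives
\begin{equation}\label{eq:witness}
L^\ell(R)\le b\|g\|^2.
\end{equation}

Let $\ell$ be wrong and let $p$ be a probability vector on $B^\star\setminus F$. The vector $\lambda_i=2bp_i/a_i$ has $\|\lambda\|_1\le1/2$ and objective value $2b-b\|\sum_ip_ix_i\|^2$. Since $L^\ell(B^\star)\le b$,
\begin{equation}\label{eq:hull}
\Bigl\|\sum_ip_ix_i\Bigr\|\ge1.
\end{equation}
Let $y$ be the shortest of these convex combinations and put $g=y/\|y\|^2$. Take $g=0$ if $B^\star\subseteq F$. Then $\|g\|\le1$ and $\langle g,x_i\rangle\ge1$ on $B^\star\setminus F$. Also $\langle g,x_i\rangle\ge0$ for all $i\notin F$, because $\widehat G$ is nonnegative. When $\ell=\OUT$, only $K-1$ opponents lie outside $B^\star$, so step~1 does not return.

In step~2, choose $r$ members of $B^\star\setminus D$. If one has $\|x_i\|^2\ge\sqrt r$, its singleton is acceptable by~\eqref{eq:witness} with $g=x_i/\|x_i\|^2$. Otherwise all have $\|x_i\|^2<\sqrt r$. By~\eqref{eq:hull}, their $r^2$ inner products sum to at least $r^2$. So for one of them, say $i$, the sorted inner products $y_1\ge y_2\ge\cdots$ satisfy $\sum_{j\le r}y_j\ge r$. As $\sum_{j\le r}j^{-1/2}\le2\sqrt r$, some $j\le r$ has $y_j\ge\frac12\sqrt{r/j}$. With $g=x_i/y_j$, inequality~\eqref{eq:witness} bounds the account of the prefix of length $j$ by $4bj/\sqrt r$. Hence step~2 does not return.

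\subsubsection{Selective Querying}

In epoch $j$ of \proc{Probe}, the IN rule errs with probability at most $\alpha_j/2$. There are at most $K2^{j+1}$ draws. By Hoeffding's inequality, a draw with $\theta_i\le0$ passes with conditional probability at most $e^{-n_j/2}\le\alpha_j/(K2^{j+1})$. A wrong OUT requires such a pass. Only one label is wrong, so the total error is at most $\sum_j\alpha_j<\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:cost}}

The numbers of programs follow from the descriptions of the procedures. For the costs, write $\underline L_t=\min_BL_t^{\ell^\star}(B)$, where $B$ ranges over the candidates against $\ell^\star$.

\begin{lemma}\label{lem:power}
$\Prb\{\underline L_t\le1/(128T)\}\le2^Me^{-t/(128T)}$.
\end{lemma}

\begin{proof}
Fix $B$ and let $\lambda$ attain the maximum in~\eqref{eq:T}. It exists by upper semicontinuity. Put $z=\sigma_{\ell^\star}\lambda^\top Y_1$ and $u=\E z$. Since $\log(1+z)\le z-z^2/4$ on $[-1,1]$, we have $u\ge1/T$ and $\E z^2\le4u$.

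The variable $y=z/32-(z/32)^2$ has $|y|\le1$, $\E y\ge7u/256$ and $\E y^2\le2u/256$. Therefore $\E e^{-y}\le1-\E y+\E y^2\le e^{-5/(256T)}$. The account of $B$ is at least the average of $t$ independent copies of $y$. Markov's inequality and a union bound over $B$ finish the proof.
\end{proof}

\subsubsection{Sufficient Conditions for Stopping}

\proc{List} stops if $\underline L>b$. If $\ell^\star=\OUT$, then $\proc{Tree}(s)$ stops if $\underline L>b+K\epsilon/s$, because $\mathcal O\setminus Z$ contains a candidate whenever $|Z|<K$.

If $\ell^\star=\IN$, we claim that the IN rule stops if $\underline L>66Kb$. It suffices to show $|U|<8K$. Put $a_i=-\widehat\theta_i$, and let $v_i$ have Gram matrix $\widehat G$. For $i\in U$,
\[
a_i\le4b+2\sqrt b\,\|v_i\|.
\]
To see this, evaluate the singleton account at $a_i/(2\|v_i\|^2)$ if $0<a_i\le\|v_i\|^2$, and at $1/2$ if $a_i>\|v_i\|^2$.

Suppose that $U$ contains $8K$ opponents. Let $g$ be the sum of their unit vectors $v_i/\|v_i\|$ with independent uniform signs, omitting zero vectors. By symmetry, each of them satisfies $\langle g,v_i\rangle\ge\|v_i\|$ with probability at least $1/4$. The expected number that do is at least $2K$, so at least $K$ do with probability greater than $1/8$. Also $\Prb(\|g\|^2>64K)\le1/8$, since $\E\|g\|^2\le8K$. Thus there are a $K$-set $A$ and a vector $g$ with $\|g\|^2\le64K$ and $a_i\le4b+2\sqrt b\langle g,v_i\rangle$ on $A$. Completing the square gives $L^\IN(A)\le2b+64Kb\le66Kb$, which proves the claim.

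Finally, \proc{Cover} stops if $\underline L>14\sqrt K\,b$. Nonnegativity of $\widehat G$ gives $L^\ell(A\cup A')\le L^\ell(A)+L^\ell(A')$. The account of $F$ is at most $2b$. The set added in step~1 has account at most $4b$ by~\eqref{eq:witness}, and that step leaves at most $2(K-1)$ opponents outside $D$. So the loop starts with $r\le K$ for either label, and its batches have total account at most $4b\sum_{r\le K}r^{-1/2}\le8b\sqrt K$. If the loop finishes for $\ell^\star$, then $D$ contains a candidate and $\underline L\le14\sqrt K\,b$.

\subsubsection{Expected Questions}

We use $A\log t\le t/2+A\log(2A)$ for $A>0$. For $1\le R\le66M$, it gives $Rb_t\le1/(256T)$ for all $t\ge CRTH$. It also gives $K\epsilon_t/s\le1/(256T)$ for all $t\ge C(KT/s)^2\log(MT/\alpha)$. Beyond the relevant times, the stopping conditions and Lemma~\ref{lem:power} yield $\Prb(\tau>t)\le\min\{1,2^Me^{-t/(128T)}\}$. These probabilities sum to $O(MT)$. This proves the bounds for \proc{List}, $\proc{Tree}(s)$ and \proc{Cover}.

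For \proc{Set}, the same argument applies with a union bound over $M^2$ pairs and the smaller threshold. For \proc{Pairs}, Hoeffding's inequality gives $\Prb(\tau>t)\le Me^{-t\delta_J^2/8}$ once $\epsilon_t\le\delta_J/2$. Now use $1/\delta_J\le T$.

\subsubsection{Expected Queries}

Put $\beta=\log(16K)$. There is $j_0$ with $2^{j_0}=\tO(M^2T+T^2)$ such that every epoch $j\ge j_0$ has
\[
66Kb_t\le\frac1{256T},\qquad 2^Me^{-t/(128T)}\le\frac1{16},\qquad 2\sqrt{8\beta/2^j}<\frac1{128T}.
\]
If the target is IN, such an epoch stops with probability at least $15/16$.

Suppose that it is OUT, that~\eqref{eq:conf} holds, and that $\underline L_t>1/(128T)$. Every $\lambda$ used in step~2 then has $\lambda^\top\theta\ge1/(256T)$. Let $\pi(u)$ be the probability that $\theta_i\ge u$ when $i$ is drawn from $\lambda/\|\lambda\|_1$. Then $\int_0^1\pi(u)\,du\ge1/(128T)$.

We claim that $\pi(2^{1-m/2})>\beta2^{m-j}$ for some $m\le j$. Otherwise, taking the least $m$ with $2^m\ge4/u^2$ gives $\pi(u)\le8\beta/(2^ju^2)$ for $2^{1-j/2}\le u\le1$. For smaller $u$ this bound exceeds one. The integral is then at most $2\sqrt{8\beta/2^j}$, a contradiction.

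At this $m$, some draw has $\theta_i\ge2^{1-m/2}$ except with probability $e^{-\beta}$. All such draws in the epoch pass except with probability $\alpha_j$. So the epoch fails to stop with probability at most $1/16+3\alpha_j/2+Ke^{-\beta}<1/4$. The epochs are independent, and epoch $j$ costs $O(M+Kjn_j2^j)$ queries. Summing over $j$ gives $\E\Cost_\tau=\tO(M^2T+T^2)$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $B$ and $\lambda$ attaining~\eqref{eq:T}. Write $\sigma=\sigma_{\ell^\star}$ and $W=1+\sigma\lambda^\top Y_1$, which is positive almost surely. Differentiating from $\lambda$ toward any $\nu\in\Lambda_B$, by monotone convergence, gives $\E[(1+\sigma\nu^\top Y_1)/W]\le1$. Hence $p=\E[1/W]\le1$, and $\E[\sigma Y_{1,i}/W]\le1-p$ for $i\in B$.

Let $x$ be the binary score vector with $\sigma(x_i-x_J)=-1$ for all $i\ne J$. Let $P'$ be the measure $W^{-1}P$ plus mass $1-p$ at $x$. Under $P'$, we have $\sigma\theta_i\le0$ on $B$, and $\KL(P\Vert P')\le\E\log W=1/T$. Mixing in an arbitrarily small further mass at $x$ makes the mean inequalities strict, so that $\ell^\star$ is wrong. The divergence bound changes by an arbitrarily small amount.

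If $\E\tau<\infty$, the chain rule and data processing give $\E\tau\cdot\KL(P\Vert P')\ge\operatorname{kl}(1-\alpha,\alpha)$, as in~\cite[Lemma~1]{kcg}. For identification, use the minimizing pair $(i,j)$ with $J=j$, $B=\{i\}$ and $\sigma=1$.\qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

The upper bounds follow from Theorems~\ref{thm:valid} and~\ref{thm:cost}. For questions and $\gamma\le2$, use $\proc{Tree}(\lceil M^{\gamma/2}\rceil)$. For queries, use \proc{Probe} if $\gamma=0$, and $\proc{Tree}(\lceil M^{(1+\gamma)/2}\rceil)$ with $\Cost_\tau=M\tau$ if $0<\gamma\le1$. In the remaining cases use \proc{List}.

For the lower bounds, we turn a search problem into a score law under which the target is OUT. If the search problem has no solution, $T$ is small. If it has one, a very close law has label IN. An early answer from a valid procedure therefore indicates that there is no solution.

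\subsubsection{Scores from Implications}

A \emph{system} consists of a finite set of elements, a separate root $o$, and a list of rules $(p,S)$. Here $p$ is the root or an element, and $S$ is a set of elements. At least one rule has $p=o$. A \emph{solution} is a set $Z$ of at most $K-1$ elements such that $S\cap Z\ne\varnothing$ for every rule with $p\in Z\cup\{o\}$.

Each element has a size $w_e\ge1$, which is a power of two. Let $\bar w$ be the largest size. Let $\kappa\ge1$ be a power of two that bounds, for every rule, the sum of $1/w_e$ over the elements appearing in it, including $p$. In our systems $p\notin S$.

Take $0<\delta\le1/(8K\kappa\bar w^2)$ and independent uniform signs $\xi_e$. The target always scores $1/2$. There is one opponent for each element, and there are at least $K$ identical opponents for each rule. Further copies can bring $M$ to any larger value. Put $U_o=\delta$ and $U_e=\xi_e/(4\kappa w_e)$, and define $P$ through the score differences
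\[
Y_e=\xi_e/4,\qquad Y_{(p,S)}=U_p-\sum_{e\in S}U_e.
\]
All scores lie in $[0,1]$. The rules at the root have mean difference $\delta$, and all other opponents have mean difference zero. Thus the target is OUT and $\delta_J=\delta$.

\begin{lemma}\label{lem:no}
If there is no solution, then $T\le2^{K+1}/\delta$. If in addition every rule has $p=o$, then $T\le4/\delta$.
\end{lemma}

\begin{proof}
A candidate $B$ against OUT omits $K-1$ opponents, so it contains a copy of every rule. Let $Z$ be the set of elements it omits. Say that $p$ has \emph{weight} at most $u$ if $U_p=\lambda^\top Y$ identically for some $\lambda\in u\Lambda_B$. Each element $e\notin Z$ has weight at most $1/(\kappa w_e)$.

Start with the set $Z\cup\{o\}$. While it contains $o$, its elements do not form a solution. So some rule $(p,S)$ has $p$ in the current set and $S$ disjoint from it. Delete $p$. The identity $U_p=Y_{(p,S)}+\sum_{e\in S}U_e$ bounds the weight of $p$ by $2$ plus the weights of the members deleted earlier. By induction, the $j$-th deleted member has weight at most $2^j$.

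The root is deleted at some step $j\le K$, and $j=1$ if every rule has $p=o$. Hence some $\lambda\in\Lambda_B$ has $\lambda^\top Y=2^{-j}\delta$ identically. Its expected log return is at least $2^{-j-1}\delta$.
\end{proof}

For a solution $Z$, let $P_Z$ be the law obtained by giving $\xi_e$ mean $x_e=4\kappa w_e\delta$ for each $e\in Z$, keeping the signs independent. A superscript $A$ denotes the marginal law of the scores in a query set $A$.

\begin{lemma}\label{lem:yes}
The target is IN under $P_Z$, and $\KL(P\Vert P_Z)\le16K\kappa^2\bar w^2\delta^2$. If $Z$ is a random solution and $V=\max_ew_e^2\,\Prb(e\in Z)$, then every nonempty $A$ satisfies
\[
\E_Z\KL(P^A\Vert P_Z^A)\le C_{K,\kappa}\,|A|\,(1+V)\,\delta^2\log(3\kappa\bar w),
\]
where $C_{K,\kappa}$ depends only on $K$ and $\kappa$.
\end{lemma}

\begin{proof}
Under $P_Z$, the mean of $U_p$ is $\delta$ on $Z\cup\{o\}$ and zero elsewhere. Since $Z$ is a solution, every rule has nonpositive mean difference. Only the opponents in $Z$ are ahead, so the label is IN. The divergence is at most $-\frac12\sum_{e\in Z}\log(1-x_e^2)\le\sum_{e\in Z}x_e^2$, which gives the first bound.

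Put $\bar x=\sum_{e\in Z}x_e\le4K\kappa\bar w\delta\le1/2$. The likelihood ratio of the signs is $\Pi=\prod_{e\in Z}(1+x_e\xi_e)$. It satisfies $\Pi\ge1/2$ and $|\Pi-1-\sum_{e\in Z}x_e\xi_e|\le\bar x^2$. With expectations under $P$, put $\Pi_A=\E[\Pi\mid X_A]$ and $I_e=\E[\E(\xi_e\mid X_A)^2]$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
\KL(P^A\Vert P_Z^A)\le\E\frac{(\Pi_A-1)^2}{\Pi_A}\le4K\sum_{e\in Z}x_e^2I_e+4\bar x^4.
\]
By Pinsker's inequality, $I_e$ is at most twice the mutual information between $\xi_e$ and $X_A$. The signs are independent, so these mutual informations sum to at most the entropy of $X_A$. Each score takes at most $3\kappa\bar w$ values. Therefore
\[
\sum_eI_e\le2|A|\log(3\kappa\bar w).
\]
Average the previous bound over $Z$. The last term is at most $C_{K,\kappa}\delta^2$, because $\bar w^2\delta\le1$.
\end{proof}

The law $P_Z$ may have ties. This does not weaken the result. A procedure that is valid only at positive gaps also returns OUT under $P_Z$ with probability at most $\alpha$, by the perturbation argument of~\cite[Appendix~A.3]{kx}.

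\subsubsection{Spreading a Satisfying Assignment over Many Models}

We need a system whose solutions use each large element rarely, so that selective querying cannot concentrate on them. Fix $h\ge0$ with $k=K-h-2\ge1$, and a power of two $r\ge2$. Take a $q$-CNF formula on $N$ variables, where $k$ divides $N$ and there are $O(N^q)$ clauses. Split the variables into $k$ equal blocks and put $n=2^{N/k}$.

Build a tree of depth $h+1$ with root $o$. For $1\le j\le h$, each node at depth $j-1$ has $r^{2^{j-1}}$ children. There are then $r^{2^j-1}$ nodes at depth $j$, and $R=r^{2^h-1}$ at depth $h$. Each node $v$ at depth $h$ has $n$ leaves $(v,z)$, indexed by $z\in\{0,1\}^{N/k}$.

The elements are the nonroot nodes and the triples $(v,i,y)$, where $v$ has depth $h$, $i\in[k]$ and $y\in\{0,1\}^{N/k}$. The size of a node is the number of children of its parent. The size of a triple is $n$. The rules $(p,S)$ are as follows.
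\begin{enumerate}
\item For each nonleaf node $p$, the set $S$ consists of its children.
\item For each leaf $p=(v,z)$ and block $i$, the set $S$ consists of all triples $(v,i,y)$.
\item For each leaf $p=(v,z)$ and clause, the set $S$ consists of the triples $(v,i,y)$ such that assigning $y\oplus z$ to block $i$ satisfies the clause.
\end{enumerate}
We may take $\kappa$ to be the least power of two that is at least $K$. For fixed $K$ and $q$, the construction needs $O(Rn\log^qn)$ models.

By rules 1 and 2, a solution contains the $h+1$ nodes of a path to some leaf $(v,z)$, and a triple $(v,i,y_i)$ for each $i$. These are already $K-1$ elements, so it contains nothing else. By rule 3, the assignment $(y_i\oplus z)_{i\le k}$ satisfies the formula.

Conversely, let $(u_i)_{i\le k}$ be a satisfying assignment. For every leaf $(v,z)$, its path and the triples $(v,i,u_i\oplus z)$ form a solution. Choose the leaf uniformly. A node at depth $j\le h$ is used with probability $r^{1-2^j}$ and has squared size $r^{2^j}$. A leaf or a triple is used with probability $1/(Rn)$ and has squared size $n^2$. Thus
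\begin{equation}\label{eq:spread}
V\le\max\{r,\,n/R\}.
\end{equation}

\subsubsection{Choice of Parameters}

By monotonicity in $\gamma$, it suffices to treat $0<\gamma\le2$ for questions and $0<\gamma\le1$ for queries. For questions, set $g^\star=\gamma/2$ and $h=0$. For queries, set $g^\star=(1+\gamma)/2$ and let $h\ge1$ be least with $1/(2^h-1)<\gamma$. Put $\rho=(c+3)/\varepsilon$ and $c_1=2\rho c+3$. We prove that a valid procedure obeying~\eqref{eq:goal} has time exponent
\begin{equation}\label{eq:exponent}
a\ge Kg^\star-h-3-c_1.
\end{equation}
We may assume $k\ge1$ and $g=g^\star-1/K>0$, since otherwise the right-hand side is negative.

Take $M=\lceil n^{1/g}\rceil$, and let $\delta$ be a power of two in $[M^{-\rho}/2,M^{-\rho}]$. For queries, let $r$ be the largest power of two with $R\le M^{1-g-1/(2K)}$. This exponent is positive, and $R$ is within a constant factor of the bound. For large $N$, the construction fits into $M$ models in both cases. Also $\bar w\le M$ and $\delta\le M^{-3}$, so $\delta$ is admissible.

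Call a question or a query a \emph{unit}, according to the case. If the formula is satisfiable, Lemma~\ref{lem:yes} bounds the divergence per unit, averaged over $Z$, by
\begin{equation}\label{eq:unit}
\tO(M^{\gamma-\zeta}\delta^2)\quad\text{for a constant }\zeta\in(0,\gamma].
\end{equation}
Here and below $\tO$ hides powers of $\log M$. For questions, \eqref{eq:unit} holds because $\bar w^2=n^2\le M^{\gamma-2/K}$. For queries, it follows from~\eqref{eq:spread}, since $r\le M^{1/(2^h-1)}$ and $n/R=O(M^{\gamma-3/(2K)})$.

\subsubsection{The Reduction}\label{app:reduction}

Simulate the procedure on $P$, which can be sampled without knowing a solution. Halt it before it exceeds
\[
t_0=\lceil M^{\zeta/2-\gamma}\delta^{-2}\rceil
\]
units. Let $\mathcal E$ be the event that it has returned OUT.

If there is no solution, Lemma~\ref{lem:no} gives $T=O(1/\delta)$. Since $M^c\delta^\varepsilon\le M^{-3}$, the bound~\eqref{eq:goal} is $\tO(M^{-\gamma}\delta^{-2})=o(t_0)$. Markov's inequality and validity give $\Prb_P(\mathcal E)\ge1-\alpha-o(1)$.

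Suppose that there is a solution. By the chain rule, the divergence between the halted runs under $P$ and $P_Z$ is $\E_P\sum_t\KL(P^{Q_t}\Vert P_Z^{Q_t})$, where the sum covers the questions asked. The law of the query sets under $P$ does not depend on $Z$. By~\eqref{eq:unit}, the average of this divergence over $Z$ is $\tO(M^{-\zeta/2})=o(1)$. Fix a $Z$ for which it is at most this average. Pinsker's inequality and validity under $P_Z$ give $\Prb_P(\mathcal E)\le\alpha+o(1)$.

Since $\alpha<1/2$, a constant number of simulations decides satisfiability with bounded error. Each has $O(M^{2\rho})$ questions and $\omega=O(\log M)$. Building the system and generating one score vector each take time $O(M^3)$. The total time is therefore
\[
O(M^{a+c_1})=O\bigl(2^{N(a+c_1)/(kg)}\bigr).
\]
The exponent does not depend on $q$, so SETH forces $a+c_1\ge kg\ge Kg^\star-h-3$. This is~\eqref{eq:exponent}.\qed

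\subsection{Proof of Theorem~\ref{thm:np}}

We may assume $\gamma\le1$. Take a graph with $n$ vertices and at least one edge, and $K\le n$. Let the elements be the vertices, each of size one, with a rule $(o,\{u,v\})$ for each edge. The solutions are exactly the vertex covers of size at most $K-1$.

Take $\kappa=2$ and $M=\lceil n^{4/\gamma}\rceil$, and choose $\delta$ as above. If there is no such cover, Lemma~\ref{lem:no} gives $T\le4/\delta$. If there is one, Lemma~\ref{lem:yes} bounds the divergence per question by $64n\delta^2$, so~\eqref{eq:unit} holds with $\zeta=\gamma/2$. Neither bound has a hidden dependence on $K$. The simulation in Appendix~\ref{app:reduction} then decides Vertex Cover in randomized polynomial time.\qed

\subsection{Proof of Theorem~\ref{thm:binary}}

Fix a small rational $\eta\le1/4$, depending on $R$. Take an SSEH instance $W$ with $k=\beta n\ge2$. Let $d\ge1/\eta$ be a fixed even integer, create $d$ opponents for each vertex, and set $K=dk/2$ and $\epsilon=\eta/n$.

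To draw a question, choose a uniform vertex $u$ and, independently, $X_J\sim\operatorname{Bernoulli}((1+\epsilon)/2)$. Given these, each opponent $i$ belonging to vertex $v$ independently draws $D_i\sim\operatorname{Bernoulli}(W_{vu})$ and scores $X_J\oplus D_i$. Every opponent has $\theta_i=-\epsilon/n$, so the target is IN.

\subsubsection{A Nonexpanding Set Gives a Close Alternative}

Suppose that $|S|=k$ and $\mathbf1_S^\top W\mathbf1_S\ge(1-\eta)k$. At least $k/2$ vertices $v$ have $p_v=(W\mathbf1_S)_v\ge1/2$. Define $P'$ by changing the law of $X_J$ to $\operatorname{Bernoulli}(1/2-\epsilon)$ when $u\in S$. The opponents belonging to these vertices now have $\theta_i=\epsilon(3p_v-1)/n>0$, so the target is OUT. Moreover,
\begin{equation}\label{eq:sse-kl}
\KL(P\Vert P')\le\beta\,\frac{(3\epsilon/2)^2}{1/4-\epsilon^2}\le12\beta\epsilon^2.
\end{equation}

\subsubsection{Expansion Makes PACE Fast}

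Suppose instead that $\mathbf1_S^\top W\mathbf1_S\le\eta k$ whenever $|S|=k$, and hence whenever $|S|\le k$. Splitting each of two sets into three parts of size at most $k/2$ gives $\mathbf1_{S'}^\top W\mathbf1_S\le9\eta k$ for $|S|,|S'|\le k$. The entries of $W\mathbf1_S$ lie in $[0,1]$ and sum to at most $k$. Its $k$ largest entries sum to at most $9\eta k$, so each other entry is at most $9\eta$. Thus $\|W\mathbf1_S\|^2\le18\eta k$. By convexity, $\|Wf\|^2\le18\eta k$ for every $f\in[0,1]^n$ with sum at most $k$.

Fix a $K$-set $A$ of opponents. Let $f_v$ be the fraction of the opponents of vertex $v$ that lie in $A$, so that $\sum_vf_v=k/2$. Given $u$, the average $\bar D=K^{-1}\sum_{i\in A}D_i$ has mean $2(Wf)_u/k$. Its conditional variance is at most this mean divided by $K$. Hence
\[
\E\bar D^2\le\frac{72\eta}{nk}+\frac1{nK}\le\frac{74\eta}{nk}.
\]
For probability weights $w_i\le2/K$ on $A$, the payoff $z=\sum_iw_i(X_J-X_i)$ has mean $\epsilon/n$. Since $|z|\le2\bar D$, its second moment is at most $300\eta/(nk)$. With $b=\epsilon k/(600\eta)\le1/600$,
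\begin{equation}\label{eq:sse-rate}
\E\log(1+bz)\ge b\,\E z-b^2\,\E z^2\ge r,\qquad r=\frac{\beta\epsilon^2}{1200\eta}.
\end{equation}
In particular, $T\le1/r$.

We use two facts about M2 from~\cite[Appendix~A.2]{kx}. First, let $v_i$ be the past average of $X_J-X_i$. When some $v_i$ with $i\in A$ is positive, the weights for $A$ are $(v_i-h)_+/h$, where $h=\sum_{i\in A}(v_i-h)_+$. Second, on every path the log wealth of $A$ is at least $\sum_{j\le t}\log(1+bz_j)-1-16\log(1+t)$. For the analysis, continue all accounts after deletion or output.

If every $v_i$ is within $\epsilon/(8Kn)$ of $\epsilon/n$, then $h\ge\max_{i\in A}v_i/2\ge7\epsilon/(16n)$. Any two weights then differ by at most $1/K$, so all are at most $2/K$ and~\eqref{eq:sse-rate} applies. By Hoeffding's inequality, this accuracy holds on all questions after the first $\lceil rt/8\rceil$, except with probability $\operatorname{poly}(n)e^{-t/\operatorname{poly}(n)}$. On that event, the conditional means of $\log(1+bz_j)$ for $j\le t$ sum to at least $3rt/4-2$. By Azuma's inequality, the realized sum falls more than $rt/8$ below the sum of its conditional means with probability at most $e^{-r^2t/128}$.

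A union bound over $A$ shows that, for $t\ge\operatorname{poly}(n)$, all these accounts have log wealth at least $rt/2$ except with probability $2^M\operatorname{poly}(n)e^{-t/\operatorname{poly}(n)}$. M2 has stopped once they all reach $\log(1/\alpha)$. Summing the tail gives
\[
\E\tau_{\rm M2}\le2\log(1/\alpha)/r+\operatorname{poly}(n).
\]

\subsubsection{The Reduction}

Choose $\log(1/\alpha)$ to be a sufficiently large polynomial in $n$. In the expanding case, both $\E\tau_{\rm M2}$ and $TH$ are then at most $3\log(1/\alpha)/r$. Simulate a procedure with either guarantee for $t_0$ questions, where
\[
12R\log(1/\alpha)/r\le t_0\le13R\log(1/\alpha)/r.
\]
Let $p$ be the probability that it returns IN within this time. In the expanding case, $p\ge3/4-\alpha\ge2/3$. In the nonexpanding case, data processing, validity under $P'$ and~\eqref{eq:sse-kl} give
\[
p\log(1/\alpha)-\log2\le12\beta\epsilon^2t_0\le CR\eta\log(1/\alpha).
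\]
For small enough $\eta$, this yields $p\le1/3$. The simulation takes polynomial time, with negligible error from sampling rational probabilities. It therefore solves an NP-hard problem with bounded error.\qed

\end{document}
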